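\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\providecommand{\keywords}[1]{\textbf{\textit{Key words:}} #1}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\kb{{\bar\kappa}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A sharp dimension limit for model-averaged multiple imputation in linear regression under informative sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goh and Kim (2018) impute survey data with a sampler that draws a model at every iteration. We find the stationary inclusion odds of this sampler on the logarithmic scale. The setting is normal linear regression with known error variance and Poisson sampling with bounded weight ratios. Among the candidates are $p=n^{\alpha+o(1)}$ Gaussian covariates, $\alpha<1/2$, that are independent of each other, of the design and of response, and have zero or small coefficients. Under the uniform model prior, such a covariate is kept when its squared complete-case Wald statistic exceeds $c_*\log n$, for an explicit constant $c_*$ that generally differs from the BIC value one. If these covariates are irrelevant, the sampler selects consistently for $\alpha<\min(1,c_*)/2$ and fails for larger $\alpha$, although the complete-data and complete-case posteriors are consistent for all $\alpha<1/2$. The infimum of this exponent over designs is exactly half the response rate. Other designs make $c_*$ arbitrarily large. For them, with prior inclusion odds equal to any power of $n$, the squared signal needed for consistency is at least $c_*$ times the best complete-case threshold.
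\end{abstract}

\keywords{Bayesian model averaging, Data augmentation, Incompatible conditionals, Item nonresponse, Metastability.}

\section{Introduction}

Multiple imputation \citep{Rubin} is a standard treatment of item nonresponse in surveys. Under informative sampling the likelihood of the sample is unknown, and \citet{KY} replaced it, within the data augmentation algorithm of \citet{TW}, by the sampling distribution of a weighted estimator. \citet{GK} added a model draw to each iteration. For a fixed number of parameters, they proved that their partial posterior selects the true model from complete data. They passed to incomplete data by integrating out the missing responses, and suggested that the method carries over directly to high dimensions.

For complete data there is a natural benchmark. The partial posterior is a Wald form of BIC \citep{LS}, and ordinary BIC loses consistency at about $n^{1/2}$ irrelevant covariates \citep{CC}. \citet{LJ} proved consistency of a related quasi-posterior when $p^4/n\to0$, up to logarithms. For incomplete data, \citet{GD} study model uncertainty within a joint Bayesian model, and \citet{ADH} study variable selection for regression imputation in surveys. These results do not cover the sampler of Goh and Kim, whose steps need not be the conditionals of any joint distribution. For some incompatible imputation schemes, \citet{Liu} proved consistency of point estimators in fixed dimension. It is also well known that survey weights can bias Rubin's variance estimator \citep{Kott,KBFK}. We know of no earlier result that gives the stationary model odds of this sampler.

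In this paper, we compute those odds on the logarithmic scale and use them to find how far consistency extends. We work in a normal linear model with known variance, bounded weight ratios and $n^{\alpha+o(1)}$ independent Gaussian candidate covariates, $\alpha<1/2$. With the uniform model prior and population response rate $R$, the sampler tolerates $n^{R/2}$ irrelevant covariates under every such design, and no larger exponent works for all designs. Between the exponents $R/2$ and $1/2$, the true model can have stationary probability tending to zero while its complete-data posterior probability tends to one. Discarding the nonrespondents would also give consistent selection there. For other designs the sampler needs a stronger signal than the complete-case posterior, whichever power of $n$ is used for the prior inclusion odds.

The cause is feedback. An included covariate is used for imputation, and the imputed values then support its inclusion. An exact Gibbs sampler enters and leaves this state at rates whose ratio is the posterior odds. Unequal weights change that ratio by a power of $n$. Comparing entry and exit costs is the idea of \citet{FW}; we give a direct argument that tolerates the interaction among many covariates.

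Section 2 describes the sampler, and Section 3 defines its selection threshold. Section 4 states the theorems, Section 5 evaluates the constants, and Section 6 discusses their scope. All proofs are in the Appendix.

\section{Basic setup}

The finite population consists of independent copies of $(x,y,\delta,w)$, where
$$y=x^\T\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,1),$$
and the error variance is known. The response indicator is $\delta$, and $w>0$ is a relative weight with $E(1/w)=1$. Units are selected by Poisson sampling with probabilities $\pi_i=f_n/w_i$. We condition on the sample size $n$. The sampled units are then independent, each with density $1/w$ relative to the population law. We observe $x_i$, $\pi_i$ and $\delta_i$ for every sampled unit, and $y_i$ when $\delta_i=1$.

A model $\kappa$ is a set of active coordinates, with complement $\kb$. For a complete data set, let $\hat\beta^\kappa$ be the weighted least squares estimator constrained to vanish on $\kb$. Its sandwich variance estimator is
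$$\hat V^\kappa=\Big(\sum_i w_ix_{i\kappa}x_{i\kappa}^\T\Big)^{-1}
\Big\{\sum_i(1-\pi_i)w_i^2(y_i-x_i^\T\hat\beta^\kappa)^2x_{i\kappa}x_{i\kappa}^\T\Big\}
\Big(\sum_i w_ix_{i\kappa}x_{i\kappa}^\T\Big)^{-1}.$$
We drop the superscript for the full model. The partial posterior, in the form given by Theorem 1 of \citet{GK}, is proportional to
\begin{equation}\label{eq:W}
W(\kappa)=h(\kappa)\,g_\kappa\big(\hat\beta_\kappa-\hat V_{\kappa\kb}\hat V_{\kb\kb}^{-1}\hat\beta_\kb\big)\,
\phi(0\mid\hat\beta_\kb,\hat V_{\kb\kb}).
\end{equation}
Here $h$ is the model prior, $g_\kappa$ is the prior density of the active coefficients, and $\phi$ is the normal density, read as one if $\kb$ is empty. Given $\beta^{(t-1)}$, iteration $t$ of the sampler has three steps.
\begin{enumerate}
\item[(a)] For each nonrespondent, impute $y_i=x_i^\T\beta^{(t-1)}+\xi_i$, with new independent standard normal $\xi_i$.
\item[(b)] Draw $\kappa_t$ with probabilities proportional to \eqref{eq:W}, computed from the completed data.
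\item[(c)] Draw the active part of $\beta^{(t)}$ from the normal law with mean $\hat\beta^{\kappa_t}$ and variance $\hat V^{\kappa_t}$, and set the rest to zero.
\end{enumerate}
This is the version used in the simulation study of Goh and Kim. Their imputations are draws from its limiting distribution, which we denote by $\Pi$.

We compare $\Pi$ with two distributions that involve no imputation. The \emph{complete-data posterior} is \eqref{eq:W} computed as if every $y_i$ were observed. The \emph{complete-case posterior} is \eqref{eq:W} computed from the respondents alone. We write $T_j=\hat\beta_j/\hat V_{jj}^{1/2}$ for the Wald statistic computed from the respondents.

\section{The selection threshold}

Define the population quantities
$$\omega_o=E(\delta w\epsilon^2),\qquad \omega_m=E\{(1-\delta)w\},\qquad
\lambda=\pr(\delta=0),\qquad \nu=\frac{\omega_m}{\omega_o+\omega_m}.$$
The imputed units carry a share $\lambda$ of the total weight and a share $\nu$ of the sandwich variance. With equal weights, $\nu=\lambda$. In general, $\nu=\lambda$ if and only if $E(w\epsilon^2\mid\delta=1)=E(w\mid\delta=0)$.

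To motivate the next definitions, measure one coefficient $\theta$ in completed-data standard errors. Let $L$ be the penalty per covariate, which is $\log n$ for the uniform prior. One iteration is approximately
\begin{equation}\label{eq:ideal}
Y\sim\mathcal N(a+\lambda\theta,\nu),\qquad
\frac{\pr(I=1\mid Y)}{\pr(I=0\mid Y)}=e^{(Y^2-L)/2},\qquad
\theta'=I\{Y+\mathcal N(0,1)\},
\end{equation}
where $I$ indicates inclusion and $a\approx(1-\nu)^{1/2}T_j$ is fixed by the observed data. Put $\zeta=|a|/L^{1/2}$. While the covariate is excluded, $Y$ stays near $a$. While it is included, $Y$ moves towards $a/(1-\lambda)$. For $1-\lambda<\zeta<1$, both states therefore persist for a long time.

Let $\sigma^2=\nu+\lambda^2$ and $x_+=\max(x,0)$. For $\zeta\ge0$ define
$$A_1(\zeta)=\begin{cases}1-\zeta^2/(1-\nu),&\zeta\le1-\nu,\\ (1-\zeta)_+^2/\nu,&\zeta>1-\nu.\end{cases}$$
For $\zeta\ge1-\lambda$ define
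\begin{align*}
A_2(\zeta)&=A_1(\zeta)+D_A(\zeta),&
D_A(\zeta)&=\frac{\{1-\nu-(1-\nu+\lambda)\zeta\}_+^2}{(1-\nu)(\sigma^2-\nu^2)},\\
B(\zeta)&=\frac{(1+\lambda)\zeta^2}{(1-\lambda)(1+\nu)}-1+D_B(\zeta),&
D_B(\zeta)&=\frac{\{1+\nu-(1+\lambda)\zeta\}_+^2}{(1+\nu)\sigma^2}.
\end{align*}
In units of $L/2$, $A_1$ will be the cost of one inclusion, $A_2$ the cost of starting a long run of inclusions, and $B$ the cost of ending such a run. Set
$$\Psi(\zeta)=\begin{cases}-A_1(\zeta),&\zeta\le1-\lambda,\\
\max\{-A_1(\zeta),\,B(\zeta)-A_2(\zeta)\},&\zeta>1-\lambda.\end{cases}$$

\begin{lemma}\label{lem:c}
Let $\lambda,\nu\in(0,1)$. The piecewise quadratic equation $A_2=B$ has a unique root $\zeta_*$, which lies in $(1-\lambda,1)$. The function $\Psi$ is continuous, negative below $\zeta_*$ and positive above it. The constant
$$c_*=c_*(\lambda,\nu)=\zeta_*^2/(1-\nu)$$
has the following properties.
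\begin{enumerate}
\item[(i)] $c_*-1$ has the sign of $\nu-\lambda$. If $\nu=\lambda$, then $\Psi(\zeta)=\zeta^2/(1-\nu)-1$.
\item[(ii)] $\inf_{\zeta\ge0}\big[\zeta^2/(1-\nu)+\{-\Psi(\zeta)\}_+\big]=\min(1,c_*)$.
\item[(iii)] $c_*>1-\lambda$. For fixed $\lambda$, $c_*\to1-\lambda$ as $\nu\to0$ and $c_*\to\infty$ as $\nu\to1$.
\end{enumerate}
\end{lemma}
Lemma \ref{lem:c} is proved in Appendix \ref{app:c}.

\begin{remark}
The limit $\nu=0$ gives an independent check. There \eqref{eq:ideal} has transition kernel proportional to $\exp\{\theta'(a+\lambda\theta)-\theta'^2/2\}\,\mu(d\theta')$, where $\mu$ is a unit mass at zero plus $(2\pi e^L)^{-1/2}$ times Lebesgue measure. This kernel is reversible. Its stationary inclusion odds are $(m_1+m_2)/(1+m_1)$, with $m_1=e^{(a^2-L)/2}$ and $m_2=(1-\lambda^2)^{-1/2}e^{a^2/(1-\lambda)-L}$. To first order they cross one at $a^2=(1-\lambda)L$, as in (iii).
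\end{remark}

\section{Main results}

Write $x=(u^\T,z^\T)^\T$. The vector $u$ has fixed dimension and index set $U$, and the coordinates of $z$ have index set $Z=\{1,\ldots,p\}$. We make three assumptions.

\begin{assumption}\label{A1}
The law of $(u,\epsilon,\delta,w)$ is fixed, and $\epsilon$ is independent of $(u,\delta)$. The vector $u$ is sub-Gaussian with $E(uu^\T)$ nonsingular. The weight $w$ is bounded away from zero and infinity, $\pr(\delta=1\mid u)$ is bounded away from zero and one, and $f_n\to0$.
\end{assumption}

\begin{assumption}\label{A2}
The vector $z\sim\mathcal N(0,I_p)$ is independent of $(u,\epsilon,\delta,w)$, and $p=n^{\alpha+o(1)}$ with $0\le\alpha<1/2$. The vector $\beta_U$ is fixed, and $\|\beta_Z\|^2=O(n^{-1}\log n)$.
\end{assumption}

\begin{assumption}\label{A3}
The candidates are all models containing a given set $U_0\subset U$, such as the intercept, and $\beta_l\ne0$ for $l\in U\setminus U_0$. The model prior is $h(\kappa)\propto n^{(1-b)|\kappa|/2}$ for a fixed $b>0$. The density $g_\kappa$ is a product of copies of one fixed function, which is a positive constant or a centred normal density.
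\end{assumption}

The weight may depend on $\epsilon$, so the design may be informative, and the responses are missing at random in the population. Goh and Kim use the uniform model prior, $b=1$. Put $L=b\log n$, and let $\Pi_j$ be the probability under $\Pi$ that covariate $j$ is included. Our first result identifies the odds that the sampler produces.

\begin{theorem}\label{thm:odds}
Under Assumptions \ref{A1}--\ref{A3}, with probability tending to one the sampler has a unique invariant distribution $\Pi$ and converges to it from every starting value. Moreover,
$$\max_{1\le j\le p}\left|\frac2L\log\frac{\Pi_j}{1-\Pi_j}-\Psi\left(|T_j|\sqrt{\frac{1-\nu}{L}}\right)\right|\to0$$
in probability. For the complete-case posterior, the same limit holds with $T_j^2/L-1$ in place of the term in $\Psi$.
\end{theorem}

The proof is in Appendix \ref{app:odds}. To first order, the complete-case posterior keeps covariate $j$ when $T_j^2>L$, and the sampler keeps it when $T_j^2>c_*L$. By Lemma \ref{lem:c}, the two rules agree only if $\nu=\lambda$. When $T_j^2/L$ stays strictly between $1$ and $c_*$, one inclusion probability tends to one and the other to zero.

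We next count the irrelevant covariates that the sampler can tolerate. Let $\tau$ denote the smallest true candidate model, and define
$$\alpha_*=\frac b2\min(1,c_*).$$

\begin{theorem}\label{thm:dim}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and $\beta_Z=0$, so that $\tau=U$. Then, in probability,
$$\Pi(\tau)\to1\quad\text{if }\alpha<\alpha_*,\qquad\qquad \Pi(\tau)\to0\quad\text{if }\alpha>\alpha_*.$$
For the complete-data and complete-case posteriors, the same holds with $b/2$ in place of $\alpha_*$.
\end{theorem}

\begin{corollary}\label{cor:worst}
Fix $b>0$, $\alpha<1/2$ and the population response rate $R=1-\lambda\in(0,1)$, in the setting of Theorem \ref{thm:dim}. If $\alpha\le bR/2$, then $\Pi(\tau)\to1$ in probability for every population and design with this response rate. If $\alpha>bR/2$, there is one for which $\Pi(\tau)\to0$ in probability. It can be chosen with $u=1$, responses missing completely at random, and two sampling rates determined by $y$.
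\end{corollary}

Both results are proved in Appendix \ref{app:dim}. The case $\alpha=0$ confirms, in this setting, the fixed-dimensional consistency asserted by \citet{GK}. However, for every $b$ and every $\alpha\in(0,1/2)$, the sampler fails at some response rate and design. For $b=1$ these failures all occur while the complete-data posterior is consistent. Thus complete-data consistency does not pass to the sampler in polynomial dimension.

A larger $b$ removes the false inclusions but makes true covariates harder to find. The last theorem gives the exact trade-off.

\begin{theorem}\label{thm:signal}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $\alpha>0$. Let $\beta_2=\cdots=\beta_p=0$ and $n(1-\lambda)^2\beta_1^2/\omega_o=\gamma\log n$ for a fixed $\gamma>0$, so that $\tau=U\cup\{1\}$. In probability, $\Pi(\tau)\to1$ if $\alpha<\alpha_*$ and $\gamma>bc_*$, and $\Pi(\tau)\to0$ if $\alpha>\alpha_*$ or $\gamma<bc_*$. Consequently:
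\begin{enumerate}
\item[(i)] if $\gamma>2\alpha\max(1,c_*)$, then $\Pi(\tau)\to1$ for some $b>0$;
\item[(ii)] if $\gamma<2\alpha\max(1,c_*)$, then $\Pi(\tau)\to0$ for every $b>0$.
\end{enumerate}
For the complete-case posterior, all these statements hold with $c_*$ replaced by one.
\end{theorem}

The proof is also in Appendix \ref{app:dim}. When $\nu<\lambda$, replacing $b$ by $b/c_*$ gives the sampler both thresholds of the complete-case posterior. When $\nu>\lambda$, no choice of $b$ does so. The loss factor $c_*$ is then unbounded over designs, at every response rate below one.

\section{Numerical illustration}

Suppose that $\delta$ is independent of $(\epsilon,w)$. Then
\begin{equation}\label{eq:mcar}
\frac{\nu}{1-\nu}=\frac{\lambda}{1-\lambda}\cdot\frac{E(w)}{E(w\epsilon^2)}.
\end{equation}
A design that undersamples large $|\epsilon|$ has $\nu<\lambda$, and the sampler includes too much. A design that oversamples both tails has $\nu>\lambda$, and the sampler includes too little. Every $\nu\in(0,1)$ arises from weights proportional to $1+M1(|\epsilon|>M')$ or to $1+M1(|\epsilon|<M')$, for suitable $M\ge0$ and $M'>0$.

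Table \ref{tab} gives the constants at a response rate of $60\%$, which is about the rate in the study of Goh and Kim. The entries are obtained by solving $A_2=B$; they are not simulation results.

\begin{table}[ht]
\caption{Asymptotic constants for $\lambda=0.4$.}\label{tab}
\vskip .2cm
\centering
\begin{tabular}{|l|cccccc|}
\hline
$\nu$ & $\to0$ & 0.1 & 0.2 & 0.4 & 0.6 & 0.8\\
\hline
$E(w\epsilon^2\mid\delta=1)/E(w\mid\delta=0)$ & $\to\infty$ & 6 & $8/3$ & 1 & $4/9$ & $1/6$\\
Threshold $c_*$ & 0.60 & 0.69 & 0.77 & 1 & 1.48 & 2.94\\
Exponent $\alpha_*$ for $b=1$ & 0.30 & 0.34 & 0.39 & 0.50 & 0.50 & 0.50\\
Signal factor $\max(1,c_*)$ & 1 & 1 & 1 & 1 & 1.48 & 2.94\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

In the setting of Assumptions \ref{A1}--\ref{A3}, the sampler reproduces the complete-case Bayes factor on the logarithmic scale exactly when the imputed units have equal shares of the weight and of the variance. Otherwise it tolerates polynomially fewer covariates at a given prior, or it needs a stronger signal.

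Our results concern the invariant distribution, and we have not studied runs of limited length. The guarantee in Corollary \ref{cor:worst} uses the independence of $z$ from the design and from response. Covariates without that independence, an unknown error variance, logistic regression and dimensions above $n^{1/2}$ are not covered.

\appendix
\section*{Appendix}

A sequence is \emph{negligible} if it is $O(n^{-M})$ for every $M$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The letter $C$ denotes constants that do not depend on $n$, and $n$ is taken large. Appendix \ref{app:scalar} treats a perturbed version of \eqref{eq:ideal}. Appendices \ref{app:sweep} and \ref{app:odds} show that each coordinate in $Z$ follows such a recursion.

\section{Proof of Lemma \ref{lem:c}}\label{app:c}

Direct calculation gives $B(1-\lambda)=0$ and
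\begin{equation}\label{eq:Bp}
\frac{B'(\zeta)}2=\frac{1+\lambda}{1-\lambda}\min\left(\frac{\zeta-1+\lambda}{\sigma^2},\frac{\zeta}{1+\nu}\right),
\end{equation}
where the first entry is the minimum for $\zeta\le(1+\nu)/(1+\lambda)$. Thus $B$ is strictly increasing. Also $D_A=0$ for $\zeta\ge\max(1-\nu,1-\lambda)$. Hence $A_2$ is nonincreasing, positive below one and zero from one on. Since $A_2\ge A_1$, the claims about $\zeta_*$ and $\Psi$ follow.

On $[1-\lambda,1]$ put
$$F(\zeta)=\frac{\zeta^2}{1-\nu}+A_2(\zeta)-B(\zeta)=1+\frac{(\zeta-1+\nu)_+^2}{\nu(1-\nu)}+D_A(\zeta)-B(\zeta),$$
so that $F(\zeta_*)=c_*$. For $\zeta\ge\max(1-\nu,1-\lambda)$ we have $F'/2=\ell-B'/2$, where $\ell(\zeta)=(\zeta-1+\nu)/\{\nu(1-\nu)\}$.

Let $\nu<\lambda$. Then $F$ is strictly decreasing on $[1-\lambda,1-\nu]$. The concave function $B'/2$ exceeds the linear function $\ell$ at $1-\nu$. It also does so at $1$, because $B'(1)/2>1/(1-\lambda)>\ell(1)$. Hence $F$ is strictly decreasing on all of $[1-\lambda,1]$. If $\zeta_*\ge1-\nu$, then $c_*\le F(1-\nu)<1$. Otherwise $c_*<1-\nu$.

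Let $\nu>\lambda$. Then $B'/2$ is linear on $[1-\lambda,1]$ and is smaller than $\ell$ at both ends. Hence $F$ increases from $F(1-\lambda)>1$, and $c_*>1$.

Let $\nu=\lambda$. Then $B'/2=\ell$, $F=1$ and $A_2=A_1$ on $[1-\lambda,1]$. This gives the formula for $\Psi$ on that interval, and elsewhere it is immediate. This proves (i).

For (ii), the infimum over $\zeta\ge\zeta_*$ is $c_*$. Next, $\zeta^2/(1-\nu)+A_1(\zeta)\ge1$, with equality at zero. Finally, the three cases above show that $F\ge\min(1,c_*)$ on $[1-\lambda,\zeta_*]$.

For (iii), the bound $c_*>(1-\lambda)^2/(1-\nu)$ gives the limit as $\nu\to1$. As $\nu\to0$, $D_A$ and $D_B$ have the same limit. So the decreasing function $A_2-B$ tends to $2-2\zeta^2/(1-\lambda)$ on $[1-\lambda,1)$, and $c_*\to1-\lambda$.

It remains to prove $c_*>1-\lambda$, and by (i) we may take $\nu<\lambda$. It suffices to show that $A_2>B$ at $\zeta=\{(1-\lambda)(1-\nu)\}^{1/2}$. This point lies in $(1-\lambda,1-\nu)$, and there
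$$A_2-B=\frac{2\nu(1+\lambda)}{1+\nu}+D_A-D_B.$$
We may assume $D_B>0$. Then $v=\{1+\nu-(1+\lambda)\zeta\}/\sigma^2$ lies in $(0,1]$, and $D_B=v^2\sigma^2/(1+\nu)$. Put
$$K=1-\nu-(1-\nu+\lambda)\zeta=(1-\nu)v\sigma^2-\nu(1-\nu+\lambda\zeta).$$
We have
$$D_A\ge\frac{K_+^2}{(1-\nu)\sigma^2}\ge2vK-(1-\nu)v^2\sigma^2=(1-\nu)v^2\sigma^2-2v\nu(1-\nu+\lambda\zeta).$$
Also $(1+\nu)^2\zeta^2\le1-\lambda^2$, so $(1+\nu)\zeta\le1-\lambda^2/2$. Therefore
\begin{align*}
\frac{1+\nu}{\nu}(D_B-D_A)&\le\nu\sigma^2+2(1-\nu^2)+2\lambda(1+\nu)\zeta\\
&\le2(1+\lambda)-\nu^2-\lambda^2(\lambda-\nu)<2(1+\lambda).
\end{align*}
Hence $A_2>B$ at this point. \hfill$\square$

\section{A perturbed scalar recursion}\label{app:scalar}

Let $q_1(y)=\{1+e^{(L-y^2)/2}\}^{-1}$ and $q_0=1-q_1$.

\begin{lemma}\label{lem:scalar}
For each $n$, let $(Y_t,I_t)_{t\in\mathbb Z}$ be stationary, with $I_t\in\{0,1\}$. Let $\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t$ be $\sigma$-fields, with $Y_t$ measurable for $\mathcal G_t$ and $I_t$ for $\mathcal F_t$. Suppose that
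$$Y_t=a_n+\lambda I_{t-1}Y_{t-1}+(\nu_n+\lambda^2I_{t-1})^{1/2}N_t,$$
where $N_t$ is standard normal and independent of $\mathcal F_{t-1}$, $\nu_n\to\nu$, and $|a_n|/L^{1/2}\to\zeta<\infty$. Suppose also that w.o.p., uniformly in $t$,
\begin{equation}\label{eq:pert}
|Y_t|\le L^2,\qquad C^{-1}q_i(Y_t)\le\pr(I_t=i\mid\mathcal G_t)\le Cq_i(Y_t)\quad(i=0,1).
\end{equation}
Then $P_i=\pr(I_0=i)$ satisfy $2L^{-1}\log(P_1/P_0)\to\Psi(\zeta)$.
\end{lemma}

\noindent\emph{Proof.} By symmetry take $a_n\ge0$. We write $\lesssim$ for an inequality that holds up to a factor $e^{o(L)}$ and a negligible additive term, and $\doteq$ when it holds in both directions. Let $k=\lceil L^{1/2}\rceil$ and $\mu_n=a_n/(1-\lambda)$.

\medskip\noindent\emph{Step 1: comparison with a Markov chain.}
The \emph{ideal chain} starts from the law of $(Y_0,I_0)$, obeys the same recursion, and chooses $I_t=i$ with probability exactly $q_i(Y_t)$. Take an event determined by times $0,\ldots,k$. Let $\varphi_t\in[0,1]$ be its ideal conditional probability given the path up to time $t$, evaluated on the actual path. By \eqref{eq:pert}, $E\varphi_t$ lies between $C^{-1}E\varphi_{t-1}$ and $CE\varphi_{t-1}$, up to negligible terms. Since $C^k=e^{o(L)}$, the actual and ideal probabilities of the event are related by $\doteq$.

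Within a factor of two, $q_1(xL^{1/2})$ equals $e^{-L(1-x^2)_+/2}$ and $q_0(xL^{1/2})$ equals $e^{-L(x^2-1)_+/2}$. We can therefore evaluate Gaussian integrals of these functions by Laplace's method.

\medskip\noindent\emph{Step 2: balance of runs.}
For $l\ge1$, stationarity gives
\begin{equation}\label{eq:flow}
J_l:=\pr(I_0=0,\ I_1=\cdots=I_l=1)=\pr(I_0=\cdots=I_{l-1}=1,\ I_l=0),
\end{equation}
since both sides equal the probability of $l$ successive ones minus that of $l+1$. Minimizing $(x-\zeta)^2/\nu+(1-x^2)_+$ over $x$ gives $A_1(\zeta)$. Hence
\begin{equation}\label{eq:J1}
P_1\ge J_1\doteq P_0e^{-LA_1/2}.
\end{equation}

On $\{I_0=\cdots=I_{t-1}=1\}$, $Y_t$ equals the autoregression
$$\tilde Y_t=\mu_n+\lambda^t(Y_0-\mu_n)+(\nu_n+\lambda^2)^{1/2}\sum_{l=1}^t\lambda^{t-l}N_l.$$
The sum is independent of $\mathcal F_0$ and has bounded variance, and $\lambda^kL^2\to0$. Thus the event $\{I_0=1,\ |\tilde Y_k-\mu_n|>L^{1/4}\}$ has probability $o(P_1)$ plus a negligible term. The event that $I_0=1$ and some $I_t=0$, $1\le t\le k$, has probability at most $kJ_1$. With $\mathcal R=\{I_0=1,\ |Y_0-\mu_n|\le L^{1/4}\}$, stationarity now gives
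\begin{equation}\label{eq:split}
P_1\lesssim\pr(\mathcal R)+J_1.
\end{equation}

Suppose that $\zeta\le1-\lambda$. On $\mathcal R\cap\{|N_1|\le1\}$ we have $Y_1^2\le L+o(L)$, and so $q_0(Y_1)\ge e^{-o(L)}$. By \eqref{eq:flow}, $\pr(\mathcal R)\lesssim J_1$. Hence $P_1\doteq P_0e^{-LA_1/2}$. In Steps 3 and 4 we assume $\zeta>1-\lambda$.

\medskip\noindent\emph{Step 3: starting a long run.}
By Laplace's method, $J_2\doteq P_0e^{-LA/2}$, where
\begin{align*}
A&=\min_x\big\{(x-\zeta)^2/\nu+(1-x^2)_++\psi(\zeta+\lambda x)\big\},\\
\psi(v)&=\min_{x'}\big\{(x'-v)^2/\sigma^2+(1-x'^2)_+\big\}.
\end{align*}
The function $\psi$ is even. It is nonincreasing for $v\ge0$, because we may take $x'\ge0$ and then increase $x'$ and $v$ together. Replacing $x$ by $\max(|x|,\zeta)$ therefore does not increase the objective, and we may take $x\ge\zeta$.

For such $x$, $v=\zeta+\lambda x>1-\lambda^2>1-\sigma^2$. The objective defining $\psi(v)$ has derivative $2\{(1-\sigma^2)x'-v\}/\sigma^2<0$ on $(0,1)$. Its minimizer is thus $x'=\max(1,v)$, and
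$$A=\min_{x\ge\zeta}\big\{(x-\zeta)^2/\nu+(1-x^2)_++(1-\zeta-\lambda x)_+^2/\sigma^2\big\}.$$
If $\zeta\ge1-\nu$, the first two terms are minimized at $x=\max(1,\zeta)$, where the third vanishes. Then $A=A_1=A_2$. If $\zeta<1-\nu$, the objective increases for $x\ge1$. For $x\le1$ its first two terms equal $A_1+(1-\nu)(x-x_0)^2/\nu$, where $x_0=\zeta/(1-\nu)$. The minimizer lies between $x_0$ and $\max\{x_0,(1-\zeta)/\lambda\}<1$, and
$$A=A_1+\frac{(1-\zeta-\lambda x_0)_+^2}{\sigma^2+\lambda^2\nu/(1-\nu)}=A_2.$$

Because the minimizing $x'$ is at least one, requiring $Y_2\ge L^{1/2}$ does not change this exponent. If in addition $N_3,\ldots,N_k\ge0$, then $Y_t\ge L^{1/2}$ as long as the run lasts, since $a_n\ge(1-\lambda)L^{1/2}$. Each ideal continuation probability is then at least $1/2$. These requirements lose a factor of at most $4^k=e^{o(L)}$. As $J_k\le J_2$, we obtain
\begin{equation}\label{eq:entry}
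J_k\doteq P_0e^{-LA_2/2}.
\end{equation}

\medskip\noindent\emph{Step 4: ending a long run.}
Let $m=\zeta/(1-\lambda)>1$ and $s^2=\sigma^2/(1-\lambda^2)$. The function $(x-m)^2/s^2+(x^2-1)_+$ is minimized at $x_*=\max\{1,m/(1+s^2)\}<m$, and its minimum is $B(\zeta)$. Given $I_0=1$ and $Y_0$, the ideal probability of the second event in \eqref{eq:flow}, with $l=k$, is
\begin{equation}\label{eq:kill}
E\Big\{q_0(\tilde Y_k)\prod_{t=1}^{k-1}q_1(\tilde Y_t)\Bigm|Y_0\Big\}.
\end{equation}
Uniformly over $|Y_0|\le L^2$, $\tilde Y_k$ is normal with mean $\{m+o(1)\}L^{1/2}$ and variance $s^2+o(1)$. Dropping the product bounds \eqref{eq:kill} by $e^{-LB/2+o(L)}$.

For a lower bound on $\mathcal R$, fix $x\in(x_*,m)$ and condition on a value $\tilde Y_k\in[xL^{1/2},xL^{1/2}+1]$. Given $Y_0$, the regression coefficient of $\tilde Y_t$ on $\tilde Y_k$ is $\lambda^{k-t}\mathrm{var}(\tilde Y_t)/\mathrm{var}(\tilde Y_k)\in[0,1]$. So each $\tilde Y_t$ has conditional mean at least $\{x-o(1)\}L^{1/2}$ and bounded conditional variance. Since $x>1$, all of them exceed $L^{1/2}$ with conditional probability tending to one. The product in \eqref{eq:kill} is then at least $2^{-k}$. Integrating over $\tilde Y_k$ and letting $x\downarrow x_*$ shows that \eqref{eq:kill} is at least $e^{-LB/2-o(L)}$ on $\mathcal R$. Thus
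\begin{equation}\label{eq:exit}
\pr(\mathcal R)\,e^{-LB/2}\lesssim J_k\lesssim P_1e^{-LB/2}.
\end{equation}

Combining \eqref{eq:J1}, \eqref{eq:split}, \eqref{eq:entry} and \eqref{eq:exit} gives $P_1\doteq P_0e^{L\Psi(\zeta)/2}$. Step 2 gave the same relation for $\zeta\le1-\lambda$. Since $P_0+P_1=1$, it forces both probabilities to exceed a fixed negative power of $n$. The negligible terms can therefore be absorbed. \hfill$\square$

\section{One iteration of the sampler}\label{app:sweep}

Fix $r$ with $1/4<r<(1-\alpha)/2$, and let $\rho=n^{-r}$. Both $(p/n)^{1/2}/\rho$ and $n^{1/2}\rho^2$ tend to zero at a polynomial rate. Let $\eta_i=\delta_i\epsilon_i+(1-\delta_i)\xi_i$, and define
\begin{gather*}
H=\frac1n\sum_iw_ix_ix_i^\T,\qquad H_m=\frac1n\sum_i(1-\delta_i)w_ix_ix_i^\T,\qquad
\tilde\Omega=\frac1n\sum_i(1-\pi_i)w_i^2\eta_i^2x_ix_i^\T,\\
S^o=\frac1n\sum_i\delta_iw_i\epsilon_ix_i,\qquad S^m=\frac1n\sum_i(1-\delta_i)w_i\xi_ix_i.
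\end{gather*}
The two vectors have mean zero. The means of the three matrices are block diagonal for $(U,Z)$, with eigenvalues between $C^{-1}$ and $C$. Their $Z$-blocks are $I_p$, $\lambda I_p$ and $\omega_nI_p$, where $\omega_n\to\omega_o+\omega_m$. With $d_t=\beta^{(t)}-\beta$, the completed data of iteration $t$ satisfy
\begin{equation}\label{eq:em}
\hat\beta-\beta=H^{-1}(S^o+S^m+H_md_{t-1}).
\end{equation}

\begin{lemma}\label{lem:sweep}
Under Assumptions \ref{A1}--\ref{A3} there are sets $\mathcal D_n$ of samples, with probability tending to one, on which the sampler converges from every start to a unique invariant law. Uniformly over these samples, the following holds w.o.p.\ in any iteration of the stationary sampler. In step (b), the models not containing $U$ have total probability at most $e^{-n/C}$. Uniformly in $j\in Z$ and $\kappa\supset U$,
\begin{gather}
\hat\beta_j=(1-\lambda)\beta_j+S_j^o+S_j^m+\lambda\beta_j^{(t-1)}+O(\rho^2),\qquad\|d_{t-1}\|=O(\rho),\label{eq:s1}\\
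\hat\beta_j^\kappa=\hat\beta_j+O(\rho^2),\qquad n\hat V^\kappa_{jj}=\omega_n+O(\rho)\qquad(j\in\kappa),\label{eq:s2}\\
2\log\frac{W(\kappa\cup\{j\})}{W(\kappa)}=\frac{n\{\hat\beta_j+O(\rho^2)\}^2}{\omega_n+O(\rho)}-L+O(1)\qquad(j\notin\kappa).\label{eq:s3}
\end{gather}
\end{lemma}

\noindent\emph{Proof. Step 1: concentration.}
We use two standard bounds \citep[Sections 4.6 and 8.7]{Ver}. First, take $n$ independent copies of a vector in $\mathbb R^l$ with sub-Gaussian norm at most $K$, and let $l+v\le n$. With probability at least $1-2e^{-v}$, their empirical second-moment matrix is within $CK^2\{(l+v)/n\}^{1/2}$ of its mean in operator norm. Second, the $\ell_2\to\ell_4$ norm of an $n\times p$ standard Gaussian matrix has mean at most $C(n^{1/4}+p^{1/2})$. It is $1$-Lipschitz, so it exceeds its mean by $v$ with probability at most $e^{-v^2/2}$.

Apply these bounds and Hoeffding's inequality, truncating $|\eta_i|$ and $\|u_i\|$ at $\log n$ where needed. The following event $\mathcal E$ holds w.o.p.\ under the joint law of the sample and $\xi$. Each of $H$, $H_m$, $\tilde\Omega$, $S^o$, $S^m$ and $n^{-1}\sum_i(1-\delta_i)w_i^2z_iz_i^\T$ is within $\rho$ of its mean, and
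\begin{equation}\label{eq:four}
\max_i\|x_i\|^2\le n\rho^2,\qquad\frac1n\sum_i\eta_i^4\le C,\qquad
\frac1n\sum_i(x_i^\T v)^4\le C\|v\|^4\quad\text{for all }v.
\end{equation}
Let $\mathcal D_n$ be the set of samples for which $\pr(\mathcal E^c\mid\text{sample})\le\pr(\mathcal E^c)^{1/2}$. Its probability tends to one by Markov's inequality. From now on we condition on a sample in $\mathcal D_n$. The parts of $\mathcal E$ that do not involve $\xi$ then hold surely. In particular, $C^{-1}I\preceq H_m\preceq\bar\lambda H$ for a constant $\bar\lambda<1$. Writing $\|v\|_H^2=v^\T Hv$, we have $\|H^{-1}H_md\|_H\le\bar\lambda\|d\|_H$.

Every leverage $w_ix_i^\T H^{-1}x_i/n$ is at most $C\rho^2\le1/2$. Given $d_{t-1}$, the full-model residual of each nonrespondent is therefore normal with standard deviation at least $1/2$. Almost surely none of these residuals vanishes, so $\hat V$ is nonsingular. Moreover, w.o.p.\ they all exceed $e^{-(\log n)^2}$ in absolute value, and then
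\begin{equation}\label{eq:low}
\hat V\succeq e^{-C(\log n)^2}I.
\end{equation}

\medskip\noindent\emph{Step 2: ergodicity and a crude bound.}
The vector $\hat\beta^\kappa$ is the $H$-orthogonal projection of $\hat\beta$ onto model $\kappa$. Let $\bar\eta^2=n^{-1}\sum_i\eta_i^2$. By \eqref{eq:em}, for every $\kappa$,
$$\|\hat\beta^\kappa-\beta\|_H\le\bar\lambda\|d_{t-1}\|_H+C(1+\bar\eta).$$
The weighted residual sum of squares is at most $\sum_iw_iy_i^2$, so \eqref{eq:four} gives
$$\mathrm{tr}\,\hat V^\kappa\le C\rho^2(1+\bar\eta+\|d_{t-1}\|)^2.$$
A centred normal vector with variance $V$ has $L^l$ norm at most $C(l\,\mathrm{tr}\,V)^{1/2}$. Hence, for a constant $\lambda_1<1$,
\begin{equation}\label{eq:drift}
\{E(\|d_t\|_H^l\mid d_{t-1})\}^{1/l}\le\lambda_1\|d_{t-1}\|_H+C\qquad(1\le l\le(\log n)^2).
\end{equation}

The transition kernel is weakly continuous, by dominated convergence. Through the full model, it reaches every set of positive Lebesgue measure in one step from every state. So the chain is irreducible and aperiodic, and compact sets are petite \citep[Proposition 6.2.8]{MT}. Such a chain, with the drift \eqref{eq:drift} for $l=1$, has a unique invariant law and converges to it from every state \citep[Theorem 15.0.1]{MT}. Iterating \eqref{eq:drift} with $l=(\log n)^2$ bounds the stationary $L^l$ norm of $d_t$ by $C$. By Markov's inequality, $\|d_t\|\le C$ w.o.p., with a larger $C$.

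\medskip\noindent\emph{Step 3: localization.}
On $\mathcal E\cap\{\|d_{t-1}\|\le C\}$, \eqref{eq:four} and the Cauchy--Schwarz inequality give $\|n\hat V^\kappa\|\le C$ for all $\kappa$. Compare each $W(\kappa)$ with the weight of the full model, using \eqref{eq:low} for the determinant, and sum over the at most $C2^p$ models. This shows that w.o.p., for all $v>0$,
\begin{equation}\label{eq:omit}
\pr(\|\hat\beta_{\bar\kappa_t}\|\ge v\mid\text{completed data})\le\exp\{Cp(\log n)^2-nv^2/C\}.
\end{equation}
Taking $v=\rho$ gives $\|\hat\beta^{\kappa_t}-\hat\beta\|_H\le C\rho$ w.o.p. The noise added in step (c) also has norm at most $C\rho$ w.o.p., because $\|n\hat V^{\kappa_t}\|\le C$. By \eqref{eq:em}, $\|d_t\|_H\le\bar\lambda\|d_{t-1}\|_H+C\rho$ w.o.p. Applying this over $\lceil(\log n)^2\rceil$ iterations shows that, in stationarity, $\|d_t\|\le C\rho$ w.o.p.

It follows that $\|\hat\beta-\beta\|\le C\rho$. A candidate that omits part of $U$ then has $\|\hat\beta_\kb\|\ge C^{-1}$, and \eqref{eq:omit} gives the bound $e^{-n/C}$.

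\medskip\noindent\emph{Step 4: expansions.}
Replacing $H$ and $H_m$ in \eqref{eq:em} by their means gives \eqref{eq:s1}. Let $\kappa\supset U$. Then $\|H_{\kappa\kb}\|\le\rho$ and $\|\hat\beta_\kb\|\le C\rho$. So the active part of $\hat\beta^\kappa$ differs from $\hat\beta_\kappa$ by $H_{\kappa\kappa}^{-1}H_{\kappa\kb}\hat\beta_\kb=O(\rho^2)$.

The residuals of model $\kappa$ are $\eta_i+(1-\delta_i)x_i^\T d_{t-1}-x_i^\T(\hat\beta^\kappa-\beta)$. By \eqref{eq:four} they differ from $\eta_i$ by $O(\rho)$ in empirical fourth-power norm. H\"older's inequality and \eqref{eq:four} then show that the middle factor of $\hat V^\kappa$, divided by $n$, is within $O(\rho)$ of $\tilde\Omega_{\kappa\kappa}$ in operator norm. Hence $n\hat V^\kappa$ is within $O(\rho)$ of a well-conditioned block diagonal matrix whose block for $\kappa\cap Z$ is $\omega_nI$. This proves \eqref{eq:s2}.

Finally let $j\notin\kappa$ and $K=\kb\setminus\{j\}$. The ratio of the normal densities in $W(\kappa\cup\{j\})$ and $W(\kappa)$ is $1/\phi(0\mid m_j,v_j)$, where
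\begin{align*}
m_j&=\hat\beta_j-\hat V_{jK}\hat V_{KK}^{-1}\hat\beta_K=\hat\beta_j+O(\rho^2),\\
nv_j&=n(\hat V_{jj}-\hat V_{jK}\hat V_{KK}^{-1}\hat V_{Kj})=\omega_n+O(\rho).
\end{align*}
The model prior contributes the factor $n^{(1-b)/2}$. The coefficient priors are evaluated at vectors of bounded norm, so their ratio lies between $C^{-1}$ and $C$. This gives \eqref{eq:s3}. \hfill$\square$

\section{Proof of Theorem \ref{thm:odds}}\label{app:odds}

We first treat the posteriors that use no imputation. For the respondents, replace $w_i$ by $\delta_iw_i$ and $\eta_i$ by $\epsilon_i$, and omit $S^m$ and $H_m$. The $Z$-blocks of the means of $H$ and $\tilde\Omega$ become $(1-\lambda)I_p$ and $\{\omega_o+o(1)\}I_p$. The concentration bounds give $\|\hat\beta-\beta\|\le C\rho$ directly, and Step 4 above applies. It shows in particular that $n\hat V$ is well conditioned, so \eqref{eq:omit} holds too.

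Put $G_j=nS_j^o/(\sum_i\delta_iw_i^2\epsilon_i^2)^{1/2}$. Given all variables other than $z$, the $G_j$ are independent standard normal, provided that there is a respondent. We obtain, uniformly in $j\in Z$ and in $\kappa\supset U$ with $j\notin\kappa$,
\begin{gather}
T_j=(n/\omega_o)^{1/2}(1-\lambda)\beta_j+G_j+o_p(L^{1/2}),\label{eq:T}\\
2\log\{W(\kappa\cup\{j\})/W(\kappa)\}=T_j^2-L+o_p(L).\label{eq:cc}
\end{gather}
Among models containing $U$, the marginal odds of $j$ lie between the smallest and largest of the ratios in \eqref{eq:cc}. The remaining models have probability at most $e^{-n/C}$. This proves the complete-case assertion. The same argument with $\delta_i\equiv1$ gives the analogues of \eqref{eq:T} and \eqref{eq:cc} for complete data.

Now consider the sampler. Restrict $\mathcal D_n$ further so that $\max_j|S_j^o|\le C(L/n)^{1/2}$; its probability still tends to one. Fix a sample in $\mathcal D_n$ and $j\in Z$, and run the stationary sampler over $t\in\mathbb Z$. Put $\varsigma=(n/\omega_n)^{1/2}$ and
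$$I_t=1(j\in\kappa_t),\qquad\theta_t=\varsigma\beta_j^{(t)},\qquad a_n=\varsigma\{(1-\lambda)\beta_j+S_j^o\}.$$
In iteration $t$ we have $\varsigma S_j^m=\nu_n^{1/2}\chi_t'$, where $\chi_t'$ is exactly standard normal and independent of the past, and
$$\nu_n=\frac1{n\omega_n}\sum_i(1-\delta_i)w_i^2z_{ij}^2\to\nu$$
uniformly. If $I_t=1$, let $\chi_t$ be the standardized $j$th coordinate of the noise in step (c). Otherwise let it be an auxiliary standard normal variable. Let $\mathcal G_t$ and $\mathcal F_t$ contain the history up to the end of steps (a) and (b) of iteration $t$, respectively. Then $\chi_t$ is standard normal and independent of $\mathcal F_t$.

Define $X_t=a_n+\lambda\theta_{t-1}+\nu_n^{1/2}\chi_t'$. Let $Y_t$ be the stationary solution, obtained by backward iteration, of
$$Y_t=a_n+\lambda I_{t-1}(Y_{t-1}+\chi_{t-1})+\nu_n^{1/2}\chi_t'.$$
This is the recursion of Lemma \ref{lem:scalar}. Since
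$$|Y_t|\le\sum_{l\ge0}\lambda^l\big(|a_n|+|\chi_{t-l-1}|+\nu_n^{1/2}|\chi'_{t-l}|\big),$$
we have $|Y_t|\le L^2$ w.o.p.

Let $e_n=n^{1/2}\rho^2$. By \eqref{eq:s1} and \eqref{eq:s2}, w.o.p.\ $|X_t|\le n$, $\varsigma\hat\beta_j=X_t+O(e_n)$ and $\theta_t=I_t\{X_t+\chi_t+O(e_n)\}$. Thus
$$|X_{t+1}-Y_{t+1}|\le\lambda|X_t-Y_t|+Ce_n.$$
Applying this over $\lceil(\log n)^2\rceil$ iterations gives $\varsigma\hat\beta_j=Y_t+O(e_n)$ w.o.p. Because $e_n$ and $\rho$ decay polynomially, the right side of \eqref{eq:s3} is $Y_t^2-L+O(1)$ for every $\kappa\supset U$ omitting $j$. The models not containing $U$ have probability at most $e^{-n/C}$, which is of smaller order than $q_i(Y_t)\ge e^{-L^4}$. Summing over $\kappa$ proves \eqref{eq:pert}.

Lemma \ref{lem:scalar} now applies along any sequence of samples in $\mathcal D_n$ and indices $j$ for which $|a_n|/L^{1/2}$ converges. This ratio is bounded and $\Psi$ is continuous. A subsequence argument therefore gives
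$$\frac2L\log\frac{\Pi_j}{1-\Pi_j}-\Psi(|a_n|/L^{1/2})\to0,$$
uniformly over $\mathcal D_n$ and $j$. By \eqref{eq:T}, $a_n=(1-\nu)^{1/2}T_j+o_p(L^{1/2})$ uniformly in $j$, and the theorem follows. \hfill$\square$

\section{Proofs of Theorems \ref{thm:dim} and \ref{thm:signal} and Corollary \ref{cor:worst}}\label{app:dim}

We prove the two theorems together. Let $Z_0=Z\setminus\tau$ and $\zeta_j=|G_j|\{(1-\nu)/L\}^{1/2}$. By Theorem \ref{thm:odds} and \eqref{eq:T},
$$\sum_{j\in Z_0}\Pi_j\le n^{o_p(1)}\sum_{j\in Z_0}\exp\big[-L\{-\Psi(\zeta_j)\}_+/2\big].$$
By Laplace's method and Lemma \ref{lem:c}(ii), each term of the last sum has mean $n^{-\alpha_*+o(1)}$. If $\alpha<\alpha_*$, Markov's inequality gives $\sum_{j\in Z_0}\Pi_j\to0$ in probability. By Lemma \ref{lem:sweep}, the models not containing $U$ also have stationary probability tending to zero.

In the setting of Theorem \ref{thm:signal}, \eqref{eq:T} gives $T_1^2/L\to\gamma/b$ in probability. By Theorem \ref{thm:odds} and the sign of $\Psi$, we have $\Pi_1\to1$ if $\gamma>bc_*$ and $\Pi_1\to0$ if $\gamma<bc_*$. This proves both consistency statements, and the failure for $\gamma<bc_*$.

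Suppose next that $\alpha>\alpha_*$, so that $\alpha>bc_*/2$ or $\alpha>b/2$. In the first case,
$$\max_{j\in Z_0}G_j^2/L\to2\alpha/b>c_*$$
in probability. Theorem \ref{thm:odds} gives $\max_{j\in Z_0}\Pi_j\to1$, and so $\Pi(\tau)\to0$. In the second case, \eqref{eq:s3} gives $W(\tau\cup\{j\})\ge C^{-1}n^{-b/2}W(\tau)$ for all $j\in Z_0$, w.o.p. Step (b) then chooses $\tau$ with probability at most $Cn^{b/2}/|Z_0|\to0$.

For statements (i) and (ii) of Theorem \ref{thm:signal}, the conditions $\alpha<\alpha_*$ and $\gamma>bc_*$ read
$$\frac{2\alpha}{\min(1,c_*)}<b<\frac{\gamma}{c_*}.$$
This interval is nonempty if $\gamma>2\alpha\max(1,c_*)$. If $\gamma<2\alpha\max(1,c_*)$, every $b>0$ strictly violates one of the two inequalities.

For the complete-case posterior, repeat the argument using \eqref{eq:cc}. The function $\Psi(\zeta)$ is replaced by $\zeta^2/(1-\nu)-1$, for which the threshold and the infimum in Lemma \ref{lem:c}(ii) both equal one. The complete-data statement of Theorem \ref{thm:dim} follows in the same way from the complete-data analogues of \eqref{eq:T} and \eqref{eq:cc}.

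For Corollary \ref{cor:worst}, Lemma \ref{lem:c}(iii) gives $\alpha_*>bR/2$, which proves the first assertion. For the second, take $u=1$, let $\delta$ be Bernoulli with mean $R$ and independent of everything else, and let $w\propto1+M1(|\epsilon|>M')$. Here $\epsilon=y-\beta_U$, so $w$ is a function of $y$ with two values. As $M\to\infty$,
$$E(w\epsilon^2)/E(w)\to E(\epsilon^2\mid|\epsilon|>M')>M'^2.$$
By \eqref{eq:mcar}, suitable finite $M$ and $M'$ make $\nu$ as small as we wish. By Lemma \ref{lem:c}(iii), we can fix them so that $\alpha_*<\alpha$. Theorem \ref{thm:dim} then gives $\Pi(\tau)\to0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[An et~al.(2026)]{ADH}
An, Z., Dagdoug, M. and Haziza, D. (2026). Variable selection for linear regression imputation in surveys. arXiv:2603.04576.

\bibitem[Chen and Chen(2008)]{CC}
Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} \textbf{95}, 759--771.

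\bibitem[Freidlin and Wentzell(2012)]{FW}
Freidlin, M. I. and Wentzell, A. D. (2012). \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer.

\bibitem[Garc\'ia-Donato et~al.(2024)]{GD}
Garc\'ia-Donato, G., Castellanos, M. E., Cabras, S., Quir\'os, A. and Forte, A. (2024). Model uncertainty and missing data: an objective Bayesian perspective. arXiv:2410.05893.

\bibitem[Goh and Kim(2018)]{GK}
Goh, G. and Kim, J. K. (2018). Accounting for model uncertainty in multiple imputation under complex sampling. arXiv:1811.11950.

\bibitem[Kim et~al.(2006)]{KBFK}
Kim, J. K., Brick, J. M., Fuller, W. A. and Kalton, G. (2006). On the bias of the multiple-imputation variance estimator in survey sampling. \emph{J. R. Statist. Soc. B} \textbf{68}, 509--521.

\bibitem[Kim and Yang(2017)]{KY}
Kim, J. K. and Yang, S. (2017). A note on multiple imputation under complex sampling. \emph{Biometrika} \textbf{104}, 221--228.

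\bibitem[Kott(1995)]{Kott}
Kott, P. S. (1995). A paradox of multiple imputation. \emph{Proc. Survey Research Methods Section, American Statistical Association}, 380--383.

\bibitem[Li and Jiang(2016)]{LJ}
Li, C. and Jiang, W. (2016). On oracle property and asymptotic validity of Bayesian generalized method of moments. \emph{J. Multivariate Anal.} \textbf{145}, 132--147.

\bibitem[Liu et~al.(2014)]{Liu}
Liu, J., Gelman, A., Hill, J., Su, Y.-S. and Kropko, J. (2014). On the stationary distribution of iterative imputations. \emph{Biometrika} \textbf{101}, 155--173.

\bibitem[Lumley and Scott(2015)]{LS}
Lumley, T. and Scott, A. (2015). AIC and BIC for modeling with complex survey data. \emph{J. Survey Statist. Methodol.} \textbf{3}, 1--18.

\bibitem[Meyn and Tweedie(2009)]{MT}
Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.

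\bibitem[Rubin(1987)]{Rubin}
Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

\bibitem[Tanner and Wong(1987)]{TW}
Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. \emph{J. Amer. Statist. Assoc.} \textbf{82}, 528--540.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
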